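# Exponential Global-Position Tracking for Multi-Domain and Always-Underactuated Bipedal Walking under a Touchdown Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A walking robot that shares its environment must reach prescribed places at prescribed times. The global-position tracking theorem of Gao, Barhydt, Niezrecki, and Gu asserts local Lyapunov stability of multi-domain walking, and relies on fully actuated and over-actuated phases to compensate for a short underactuated phase. This paper shows that no such compensation is needed. We consider the full-order hybrid model and a possibly aperiodic desired gait that solves the continuous dynamics, is uniformly regular, and switches transversally. Under a kinematic rank condition at touchdown, one closed-form term added to the outputs makes high-gain input-output linearizing control locally exponentially stabilizing at any prescribed rate. Convergence includes the unactuated states, footholds, and switching instants, even if every phase is underactuated. Small disturbances and impact mismatches cause proportionally small errors. We extend the result to spatial point feet under a second rank condition. On level ground and without perturbations, we also allow arbitrary initial errors in horizontal position and heading.*

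## 1 Introduction

A bipedal gait passes through several domains, each with its own ground contacts. A flat support foot typically gives full actuation (FA), double support gives over actuation (OA), and pivoting on an edge or a point gives underactuation (UA). Global-position tracking (GPT) asks the robot to follow a timed path in the world through all of these domains. The main difficulty is the internal dynamics of the UA domains.

Most stability theory for underactuated walking concerns periodic orbits. Westervelt et al. [2] and Morris and Grizzle [3] reduced orbital stability, under sufficiently fast output convergence, to stability of the hybrid zero dynamics. Chevallereau et al. [4] showed that the choice of outputs can decide whether a given gait is stable. Hamed et al. [5,6] searched for stabilizing outputs through matrix inequalities, and Gu et al. [7] studied time-dependent outputs. Compton et al. [8] constructed stabilizing outputs near a linearly controllable equilibrium of a smooth system. For aperiodic hybrid motions, Manchester et al. [9], Saccon et al. [10], and Rijnen et al. [11] reduced the problem to a linear time-varying system. For a given gait, these methods leave a stability, controllability, or feasibility hypothesis to be checked.

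For GPT, Gu et al. [12] proved asymptotic tracking of fully actuated walking. Xiong et al. [13] treated underactuated walking through a pendulum approximation and obtained bounded errors. The closest result is Theorem 1 of Gao, Barhydt, Niezrecki, and Gu [1]. It asserts local Lyapunov stability of the cycle FA→UA→OA under input-output linearization with high proportional-derivative gains (IO-PD control). Its error state omits the footholds, its contraction comes from the FA and OA domains, and its authors note that the UA domain cannot be too long.

Our design exploits the change of pivot at touchdown. This physical idea is known. Powell and Ames [14] and Gong and Grizzle [15] based controllers on angular momentum about the contact point. Dai et al. [16] regulated its post-impact value through the vertical velocity of the center of mass, using a pendulum approximation. Here the idea is turned into a stability theorem for the full-order model. For uniformly regular gaits with transversal switching, the contributions are:

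- **(a)** Local exponential tracking of the entire state by high-gain IO-PD control with explicit outputs, under a rank condition on the touchdown postures (Theorem 1). The rate can be prescribed, the UA durations may have any finite bound, and no FA or OA domain is required. No stability or controllability property is assumed.
- **(b)** A linear input-to-state bound for small disturbances, guard errors, and impact mismatches. Force-triggered switching is included.
- **(c)** The same conclusion for spatial point feet, which have three degrees of underactuation, under a rank condition that also involves the landing velocity (Theorem 2).
- **(d)** Convergence from any horizontal position and heading, for unperturbed walking on level ground that starts near a rigidly displaced copy of the gait (Theorem 3). The torques stay arbitrarily close to the planned ones.

Section 2 gives the model, Section 3 the controller, and Section 4 the stability analysis. Section 5 contains the extensions and Section 6 an example. Sections 7 and 8 discuss and summarize the results. The proofs are in the Appendix.

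## 2 FULL-ORDER MODELING OF MULTI-DOMAIN WALKING

Let $q\in\mathbb R^\nu$ be the floating-base coordinates and $X=(q,\dot q)$. Domains are numbered $j=0,1,\dots$ in the order visited. Semicolons stack matrices vertically, and $\dagger$ is the Moore–Penrose inverse. A family of functions is *uniformly smooth* if the functions and each of their derivatives have bounds independent of $j$. A family of matrices has *uniformly full rank* if its smallest singular values are bounded away from zero.

### 2.1 Continuous-Phase Dynamics

In domain $j$ the ground holds the contact coordinates $\chi_j(q)$ at their entry values. With $J_j=\partial\chi_j/\partial q$,

$$M(q)\ddot q+c(q,\dot q)=B_j(q)u+J_j^TF+d,\qquad J_j\dot q=0. \tag{1}$$

Here $M$ is the inertia matrix, $c$ contains the Coriolis and gravity terms, $u$ is the input, $F$ is the contact force, and $d$ is a measurable disturbance. Define

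$$\Delta_j=I-M^{-1}J_j^T(J_jM^{-1}J_j^T)^{-1}J_j,\qquad \bar B_j=\Delta_jM^{-1}B_j .$$

Once $F$ is eliminated, $\bar B_j$ is the coefficient of $u$ in $\ddot q$.

Let the columns of $N_j(q)$ be a basis of the passive velocities $\ker J_j\cap\ker B_j^T$, and set

$$W_j=N_j^TM,\qquad V_j=[J_j;W_j].$$

Since $J_jN_j=0$, we have $W_j\Delta_j=W_j$. In FA and OA domains $W_j$ is empty. If the robot pivots on its toe with all joints actuated, $W_j\dot q$ is its angular momentum about the toe line.

### 2.2 Switching and Impact Dynamics

Domain $j$ ends when a guard $g_j(t,X,u)$, such as a foot height or a contact force, reaches zero. The state is then reset by the rigid impact map

$$R_j(q,\dot q)=(q,\Delta_{j+1}(q)\dot q).$$

This map leaves the state unchanged when a contact is merely released.

A *touchdown* is a switch at which the swing foot lands. The *lead foot* is the foot that landed last, and $\chi_j^{\rm ld}$ is its part of $\chi_j$.

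**(A1)** Among any $\bar m$ consecutive switches there is a touchdown. If domain $j$ ends in a touchdown, then $\chi_j=\chi_j^{\rm ld}$, the guard $g_j$ is a function of $\chi_{j+1}^{\rm ld}$, and $\chi_{j+1}$ is a function of $(\chi_j,\chi_{j+1}^{\rm ld})$. At any other switch, $\chi_{j+1}^{\rm ld}$ is a function of $(\chi_j^{\rm ld},g_j)$. Near the desired switches, these functions are Lipschitz uniformly in $j$.

Both contact sequences of [1] have this structure. For instance, the pose of a foot at toe landing is determined by its heel line and its toe height.

### 2.3 Desired Gait and Perturbations

**(A2)** The desired switching instants satisfy $3a\le\tau_{j+1}-\tau_j\le\bar T$ for some $a>0$. The desired motion $(X_j^d,u_j^d)$ solves (1) with $d=0$ on $I_j=[\tau_j-a,\tau_{j+1}+a]$.

**(A3)** Within distance $a$ of the desired motions, $M,c,B_j,J_j,N_j,\dot q_j^d,u_j^d$ are uniformly smooth and $g_j$ is uniformly Lipschitz. The matrices $M$, $J_j$, and $N_j^T$ have uniformly full row rank. The nonzero singular values of $\bar B_j$ are bounded away from zero.

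**(A4)** For some $\mu>0$, the function $\bar g_j(t)=g_j(t,X_j^d(t),u_j^d(t))$ satisfies

$$(\tau_{j+1}-t)\,\bar g_j(t)\ge\mu(t-\tau_{j+1})^2\qquad\text{for }|t-\tau_{j+1}|\le a .$$

The gait need not be periodic. As in [1], it may violate the impact law by an offset

$$\gamma_j=\|R_j(X_j^d(\tau_{j+1}))-X_{j+1}^d(\tau_{j+1})\|.$$

The robot occupies domain $j$ on $[T_j,T_{j+1}]$, with $T_0=\tau_0$. Given numbers $\delta_j\ge\gamma_j$, a *solution* is any motion obeying (1) and the following rules.

- In domain $j$, $\|d\|\le\delta_j$.
- The guard is monitored from time $\tau_{j+1}-a$. The switch occurs at an instant with $|g_j|\le\delta_j$, before $g_j$ falls below $-\delta_j$.
- The new state satisfies $J_{j+1}\dot q=0$ and lies within $\delta_j$ of the image of the old state under $R_j$.

Section 4.3 explains why no earlier event is missed when the desired gait has the usual margins.

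## 3 CONTROLLER DESIGN

### 3.1 Tracking Errors

Following [10,11], we compare the robot with the extended desired motion of its current domain:

$$e=q-q_j^d(t),\qquad x_j=(e,\dot e).$$

From now on, matrices are evaluated along the desired motion unless another argument is shown. The contact error $f_j=\chi_j(q)-\chi_j(q_j^d)$ is constant in domain $j$. Its lead-foot part is $f_j^{\rm ld}$.

The internal error is $\eta_j=(\zeta,\sigma)$, where

$$\zeta=W_je,\qquad \sigma=W_j\dot e+Z_je,\qquad Z_j=\frac{\partial(N_j^Tc)}{\partial\dot q}-\dot W_j . \tag{2}$$

To first order, $\dot\eta_j$ depends only on $\eta_j$ and $e$. The velocity peaks caused by high gains therefore do not drive it. This is the property of angular momentum emphasized in [15].

### 3.2 Touchdown Rank Condition

Suppose domain $j$ ends in a touchdown, and put $\tau=\tau_{j+1}$. On matrices, the superscripts $-$ and $+$ denote values at $\tau$ in domains $j$ and $j+1$. Let $J^{\rm ld}$ be the Jacobian of $\chi_{j+1}^{\rm ld}$ at $q_{j+1}^d(\tau)$.

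**(B1)** Over all touchdowns, $S_j=[V^-;J^{\rm ld};W^+]$ has uniformly full row rank.

This condition involves only the touchdown postures. If the next domain is FA or OA, as in both gaits of [1], it says that $W^-\dot q$ can be assigned freely with both contacts held fixed.

For the general case, let $A(q)$ map $\dot q$ to the robot's total linear and angular momentum [17].

**Proposition 1 (Geometric meaning of the rank condition).** *Consider a touchdown at which all joints are actuated, the desired configuration is continuous, and $[J^-;J^{\rm ld};A]$ has full row rank. Then $S_j$ has full row rank if and only if no nonzero rigid velocity of the whole robot is compatible with the contacts of both domains. For flat and line contacts, this fails only if the robot pivots about the same line before and after touchdown.*

**Rationale of proof:** The rows of $W^\pm$ are components of the total momentum. See Appendix A.1. ∎

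For a periodic gait, full rank is automatically uniform.

### 3.3 Output Function Design

We start from any *regular* outputs $h_j^0(t,q)$. This means that they are uniformly smooth and vanish on the desired motion, and that $[V_j;H_j^0]$ is square with uniformly bounded inverse, where $H_j^0=\partial h_j^0/\partial q$.

Regular outputs always exist. The matrix $V_j$ has uniformly full row rank because $V_jM^{-1}V_j^T$ is block diagonal with uniformly positive definite blocks. Take $h_j^0=H_j^0(t)e$, where the rows of $H_j^0$ form an orthonormal basis of $\ker V_j$, propagated by $\dot H_j^0=-H_j^0\dot V_j^T(V_j^\dagger)^T$. In single support with all joints actuated, the joint-angle errors are also regular.

The proposed outputs are

$$y=h_j(t,q)=h_j^0(t,q)-H_j^0(t)\,\Pi_j(t)\,V_j(t)\,e. \tag{3}$$

If domain $j$ does not end in a touchdown, set $\Pi_j=0$. Otherwise set

$$\Pi_j(t)=\Pi^{(0)}+(t-\tau)\Pi^{(1)},$$

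$$\Pi^{(0)}=S_j^\dagger[I;0;0],\qquad \Pi^{(1)}=-S_j^\dagger[\dot V^-;\,0;\,W^+\Gamma+Z^+]\,\Pi^{(0)}. \tag{4}$$

Here $\Gamma$ is the Jacobian of $q\mapsto\Delta_{j+1}(q)\dot q_j^d(\tau)$ at $q_{j+1}^d(\tau)$, and empty blocks are omitted.

The correction expresses the errors that the current domain cannot regulate as errors that the next domain can regulate.

### 3.4 Input-Output Linearizing Control

Let $\beta_j(t,X)$ be the value of $\ddot y$ when $u=u_j^d(t)$ and $d=0$. The IO-PD law is

$$u=u_j^d-\Big(\frac{\partial h_j}{\partial q}(t,q)\,\bar B_j(q)\Big)^{\dagger}\big(\beta_j+\omega^2K_{p,j}\,y+\omega K_{d,j}\,\dot y\big). \tag{5}$$

The gain parameter is $\omega\ge1$. The matrices $K_{p,j}$ and $K_{d,j}$ are diagonal, with diagonal entries in a fixed compact subset of $(0,\infty)$. When the decoupling matrix is square, (5) is the usual linearizing law employed in [1].

## 4 CLOSED-LOOP STABILITY ANALYSIS

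Define the entry errors and the total error of domain $j$ by

$$r_j=\|x_j(T_j)\|,\qquad s_j=\|\eta_j(T_j)\|,$$

$$\mathcal E_j=\sup_{[T_j,T_{j+1}]}\big(\|x_j\|+\|u-u_j^d\|\big)+|T_{j+1}-\tau_{j+1}|.$$

Constants $C$ depend only on the uniform bounds for the model, gait, outputs, and $K_{p,j},K_{d,j}$. They do not depend on $j$, $\omega$, or the offsets. Constants $C_\omega$ may also depend on $\omega$. We write

$$Y\lesssim Y'\quad\text{for}\quad Y\le CY'+C_\omega\rho_j,\qquad \rho_j=r_j^2+\delta_j .$$

### 4.1 Continuous-Phase Estimates

**Proposition 2 (Error bounds within a domain).** *Assume (A1)–(A4), and use (3) and (5) with any uniformly smooth $\Pi_j$. For each $\omega\ge1$ there is $\varepsilon_\omega>0$ with the following property. If $|T_j-\tau_j|\le a$ and $r_j+\delta_j\le\varepsilon_\omega$, then the solution reaches the next switch, $|T_{j+1}-\tau_{j+1}|\le a$, and*

$$\mathcal E_j\le C_\omega(r_j+\delta_j), \tag{6}$$

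$$\int_{T_j}^{T_{j+1}}\|y\|\,dt+\omega^2\|y(T_{j+1})\|+\omega\|\dot y(T_{j+1})\|\lesssim r_j/\omega, \tag{7}$$

$$\|x_j(T_{j+1})\|+|T_{j+1}-\tau_{j+1}|\lesssim s_j+\|f_j\|+r_j/\omega. \tag{8}$$

**Rationale of proof:** To first order, the effect of the output transient on the internal error is bounded by $\int\|y\|$, which decreases with the gain. See Appendix A.2. ∎

### 4.2 Estimates across Jumps

**Proposition 3 (Error transfer at a switch).** *Under the hypotheses of Proposition 2,*

$$r_{j+1}\lesssim s_j+\|f_j\|+r_j/\omega\lesssim r_j. \tag{9}$$

*At a switch other than a touchdown,*

$$\|f_{j+1}^{\rm ld}\|\lesssim\|f_j^{\rm ld}\|. \tag{10}$$

*At a touchdown, if (B1) holds and $\Pi_j$ is given by (4),*

$$s_{j+1}+\|f_{j+1}^{\rm ld}\|+|T_{j+1}-\tau_{j+1}|\lesssim r_j/\omega,\qquad \|f_{j+1}\|\lesssim\|f_j^{\rm ld}\|+r_j/\omega. \tag{11}$$

**Rationale of proof:** Under (4), the new foothold error and the new internal error vanish to first order whenever $y$ and $\dot y$ vanish before impact. See Appendix A.3. ∎

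### 4.3 Main Stability Theorem

**Theorem 1 (Exponential and input-to-state stability).** *Assume (A1)–(A4) and (B1), and apply the controller (3)–(5) with any regular $h_j^0$. For every $\lambda\in(0,1)$ there is $\omega_*$ such that each $\omega\ge\omega_*$ admits constants $r_*,C_*>0$ with the following property. If $r_0\le r_*$ and $\sup_j\delta_j\le r_*$, every solution continues through all domains and satisfies*

$$\mathcal E_j\le C_*\Big(\lambda^jr_0+\max_{0\le i\le j}\lambda^{j-i}\delta_i\Big)\qquad\text{for all }j\ge0. \tag{12}$$

*One may take $\omega_*=C\lambda^{-(2\bar m+1)}$. In particular, with zero offsets and no perturbations, the desired gait is locally exponentially stable.*

**Rationale of proof:** One touchdown corrects the lead foothold. The next corrects the other foothold and the internal error. The following domain removes the output error. See Appendix A.4. ∎

*Global position.* Between $T_{j+1}$ and $\tau_{j+1}$, the configurations $q_j^d$ and $q_{j+1}^d$ differ by at most $\gamma_j+C|T_{j+1}-\tau_{j+1}|$. Hence (12) also bounds the ordinary position error, with a larger constant.

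*Offsets.* The linear dependence on the offset cannot be improved. An unperturbed solution with $T_j=\tau_j$ and $r_j=0$ switches at $\tau_{j+1}$ and has $r_{j+1}=\gamma_j$. Lyapunov stability of the full error therefore requires zero offsets.

*Physical constraints.* Suppose the desired gait meets a uniformly Lipschitz inequality in $(X,u,d)$ with a uniform margin. By (12), so does the robot when $r_*$ is small enough. This covers torque limits, friction cones, and positivity of a guard before it is monitored. For a foot that has just lifted, apply it to the foot's upward velocity, or to its upward acceleration if it leaves from rest.

## 5 EXTENSIONS TO POINT FEET AND LARGE INITIAL ERRORS

### 5.1 Spatial Walking on Point Feet

Suppose all joints are actuated, every domain is single support on a point, and every switch is a touchdown. Then $\chi_j$ is the position of the support foot. We take $N_j$ to consist of the rotations about three world-aligned axes through it. Rotation about the line joining the feet is passive on both sides of a touchdown, so Proposition 1 rules out (B1).

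Let $p_j$ be the desired foothold and $n_j$ the unit vector along $p_{j+1}-p_j$. Take the angular momentum in $A$ about $p_j$. Let $\xi(q)$ be the position of a mass element, with $\xi-p_j$ uniformly smooth, and put $\xi'=\partial\xi/\partial q$. Define the row vector $P_j(t)$ by

$$P_jv=2\int n_j\cdot(\dot\xi\times\xi'v)\,dm .$$

**(B2)** The horizontal step lengths are bounded away from zero. At the desired touchdowns, $[J^-;J^{\rm ld};A]$ and $[J^-;A;P_j]$ have uniformly full row rank.

The last requirement says that some velocity that fixes the support foot and carries no total momentum has $P_jv\ne0$.

**Theorem 2 (Point feet).** *For this model, assume (A1)–(A4) and (B2). For every $\lambda\in(0,1)$ and sufficiently small offsets, there are uniformly smooth matrices $\Pi_j(t)$ and a threshold $\omega_*$ with the following property. For each $\omega\ge\omega_*$ there are $r_*,C_*>0$ such that, under (3) and (5), every solution with $r_0\le r_*$ and $\sup_j\delta_j\le r_*$ continues through all domains and satisfies (12).*

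**Rationale of proof:** The outputs damp the two internal coordinates along $n_j$ before landing. The touchdown removes the other four. See Appendix A.5. ∎

### 5.2 Arbitrary Initial Position and Heading

On level ground, the dynamics, velocity constraints, guards, and resets are invariant under the group $SE(2)$ of horizontal translations and yaw rotations. We assume this invariance here. In domain $j$ we feed the controller the state $G_j^{-1}X$, where $G_j\in SE(2)$ is moved gradually to the identity. This is a form of reference governor [18].

**Theorem 3 (Tracking from any position and heading).** *Fix a controller from Theorem 1 or 2. Assume level ground, zero offsets, and no perturbations. For every $\varepsilon>0$ there are $r_\varepsilon,C_\varepsilon>0$ with the following property. Let $G_0\in SE(2)$ be arbitrary, let $D_0$ be the distance by which it moves the desired initial base position, and suppose*

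$$\|G_0^{-1}X(\tau_0)-X_0^d(\tau_0)\|\le r_\varepsilon .$$

*Then there is an explicit sequence $G_j$, equal to the identity from some $j_*\le C_\varepsilon(1+D_0)$ onward, such that*

$$\|G_j^{-1}X-X_j^d\|+\|u-u_j^d\|\le\varepsilon\ \text{ at all times},\qquad \mathcal E_j\le\varepsilon\lambda^{j-j_*}\ \text{ for }j\ge j_* .$$

**Rationale of proof:** A small change of $G_j$ acts as a reset perturbation, which (12) tolerates. See Appendix A.6. ∎

The linear dependence on $D_0$ is optimal in order for a robot of bounded speed.

## 6 ANALYTICAL EXAMPLE

### 6.1 Robot Model and Desired Gait

Consider a planar torso with mass $m_b$, inertia $I_b$, center $p_b$, and pitch $\varphi$. Each foot is a point mass $m_f$, positioned relative to the torso by a massless leg with two actuators. Every domain has one degree of underactuation.

Place the support foot at the origin, and let $p_w$ be the swing-foot position. Write $v\wedge w=v_xw_z-v_zw_x$, and let $\mathbf g$ be the gravity vector. A motion is realized by some input exactly when

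$$I_b\ddot\varphi+m_b\,p_b\wedge(\ddot p_b-\mathbf g)+m_f\,p_w\wedge(\ddot p_w-\mathbf g)=0. \tag{13}$$

For positive $l,z_0,z_1,T_s$ and $s=t/T_s$, choose

$$p_b=(ls+b,\ z_0),\qquad p_w=\big(l(-1+6s^2-4s^3),\ z_1s^2(1-s)\big).$$

Equation (13) determines $\ddot\varphi$. Choose $b$ so that its mean over $[0,T_s]$ is zero. Then choose the integration constants so that $\varphi(0)=\varphi(T_s)=0$.

An impact only stops the landing foot, so the motion repeats after a translation by $l$. The foot lands with vertical velocity $-z_1/T_s$. Thus (A1)–(A4) hold with $\bar m=1$ and zero offsets.

### 6.2 Comparison of Output Designs

The time-encoded analogues of the two UA output choices in [1] fail here for all gains.

- If the outputs are the leg-coordinate errors, every horizontal translate of the gait is a closed-loop solution. The position error does not converge.
- If the outputs are the errors in $p_b$ and $p_w$, then $y\equiv0$ and (13) give $\ddot e_\varphi=0$. Impacts preserve $\dot e_\varphi$, so the gait is unstable.

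With both feet fixed, the torso can still take any momentum, and the two pivots are distinct. Proposition 1 gives (B1). By Theorem 1, either output choice becomes exponentially stabilizing at high gain after the correction (3)–(4), for every $T_s$.

### 6.3 Spatial Version

Give each leg three actuators and the torso an isotropic inertia $I_b$. The same gait remains a solution, and $[J^-;J^{\rm ld};A]$ is invertible.

Let $v$ move the swing foot sideways at unit speed while the torso cancels the total momentum. The torso's angular velocity is $O(1/I_b)$ both in $v$ and along the gait. Since $\dot p_b$ is parallel to $n_j$, at touchdown

$$|P_jv|=2m_fz_1/T_s+O(1/I_b).$$

Hence (B2) holds for large $I_b$, and Theorems 2 and 3 apply.

## 7 Discussion

Theorem 1 keeps the IO-PD structure of [1]. It strengthens Lyapunov stability to exponential convergence of the full state and removes the need for FA and OA domains. Compared with [5,6,9–11], it replaces a condition on the return map or the linearized dynamics by a rank test on the touchdown postures.

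The outputs differ from those of [1]. They are functions of $(t,q)$ and contain the correction (3), and we make no claim about the arc-length encoding used there. Section 6 shows that regularity of the outputs alone is not enough. We also require the desired gait to solve the continuous dynamics, which is necessary for exact full-state tracking.

Apart from the directions covered by Theorem 3, the results are local. The radius $r_*$ may shrink as $\omega$ or $\bar T$ grows, or as the rank conditions approach failure. The analysis assumes state feedback, rigid contacts without slip, and unsaturated actuators. No simulations or experiments are reported.

## 8 CONCLUSION

For uniformly regular gaits with transversal switching, a touchdown that satisfies a kinematic rank condition can replace the fully actuated phases used in earlier GPT theory. A closed-form output correction then gives local exponential tracking at any prescribed rate, with a linear bound for small perturbations. The method extends to spatial point feet under (B2), and to arbitrary initial position and heading for unperturbed walking on level ground.

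## Appendix A: Proofs of Propositions and Theorems

We drop the index $j$ where possible and write $T=T_{j+1}$ and $\tau=\tau_{j+1}$. The symbols $O(\cdot)$ and $O_\omega(\cdot)$ hide constants $C$ and $C_\omega$, respectively. We take $\varepsilon_\omega\le1$, so that $(r_j+\delta_j)^2\le2\rho_j$.

### A.1 Proof of Proposition 1

When all joints are actuated, $\ker B^T$ consists of the rigid velocities of the whole robot. The columns of $N^\pm$ therefore correspond to bases $\Xi^\pm$ of the twists compatible with the respective contacts.

The kinetic-energy pairing of a rigid velocity with $\dot q$ equals the pairing of its twist with the total momentum. Thus $W^\pm=(\Xi^\pm)^TA$. Up to the order of its rows,

$$S_j=\operatorname{diag}\big(I,\ I,\ [\Xi^-\ \ \Xi^+]^T\big)\,[J^-;J^{\rm ld};A].$$

The last factor is onto. So $S_j$ is onto exactly when the ranges of $\Xi^-$ and $\Xi^+$ meet only at zero. A flat contact allows no twist, and a line contact allows only rotation about that line. This gives the last assertion. ∎

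### A.2 Proof of Proposition 2

**The control law is well defined.** We have $J\bar B=0$ and $W\bar B=N^TB=0$, so $\operatorname{range}\bar B\subset\ker V$. Suppose $v\in\ker V$ is $M$-orthogonal to this range. Then $0=v^TM\bar B=v^TB$, so $v$ is passive. Together with $Wv=0$, this forces $v=0$. Hence $\operatorname{range}\bar B=\ker V$.

The Jacobian of (3) is $H=H^0(I-\Pi V)$. The matrix $E=[V;H]$ arises from $[V;H^0]$ by a bounded row operation, so it has a uniformly bounded inverse. It follows that $H\bar B$ has uniformly full row rank. This persists in a uniform neighborhood of the desired motion. In that neighborhood, (5) gives

$$\ddot y=-\omega^2K_py-\omega K_d\dot y+O(\delta_j),$$

$$\|u-u^d\|\le C\big(\|x\|+\omega^2\|y\|+\omega\|\dot y\|\big). \tag{14}$$

The second bound uses $\beta(t,X^d)=0$. Also, $\|y\|+\|\dot y\|\le C\|x\|$.

**Existence and switching.** The closed loop satisfies $\|\dot x\|\le C_\omega(\|x\|+\delta_j)$. For small $\varepsilon_\omega$, Gronwall's inequality keeps the solution in the neighborhood until the switch or time $\tau+a$, with

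$$\|x\|+\|\dot x\|+\|u-u^d\|\le C_\omega(r_j+\delta_j). \tag{15}$$

By (A4), $\bar g(\tau-a)\ge\mu a$ and $\bar g(\tau+a)\le-\mu a$. For small $\varepsilon_\omega$, the actual guard thus exceeds $\delta_j$ at $\tau-a$ and would be below $-\delta_j$ at $\tau+a$. The switch occurs between these times, and

$$\mu|T-\tau|\le|\bar g(T)|\le\delta_j+C\big(\|x(T)\|+\|u(T)-u^d(T)\|\big). \tag{16}$$

Equations (15) and (16) prove (6).

**Output error.** Up to the disturbance, $(y,\dot y/\omega)$ obeys a linear equation whose matrix is $\omega$ times a member of a compact set of Hurwitz matrices. For some uniform $c_0>0$,

$$\|y(t)\|+\|\dot y(t)\|/\omega\le Ce^{-c_0\omega(t-T_j)}r_j+C_\omega\delta_j .$$

Since $T-T_j\ge a$ and $\omega^3e^{-c_0a\omega}$ is bounded, (7) follows.

**Internal error.** Multiplying (1) by $N(q)^T$ eliminates $u$ and $F$. Subtract the same equation for the desired motion and expand. By (15), the quadratic terms, including the one of size $\|e\|\|\ddot e\|$, are $O_\omega(\rho_j)$. We obtain

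$$W\ddot e+(Z+\dot W)\dot e+K(t)e=O_\omega(\rho_j),$$

where $K(t)$ is bounded and independent of $\omega$. By (2),

$$\dot\zeta=\sigma+(\dot W-Z)e,\qquad \dot\sigma=Y(t)e+O_\omega(\rho_j), \tag{17}$$

with the bounded matrix $Y=\dot Z-K$.

Expanding $f_j$, $\dot f_j=0$, $y$, and $\dot y$ about the desired motion gives

$$Ee=(f_j,\zeta,y)+O(\|x\|^2),\qquad \tfrac{d}{dt}(Ee)=(0,\dot\zeta,\dot y)+O(\|x\|^2). \tag{18}$$

Hence $\|\dot\eta\|\lesssim\|\eta\|+\|f_j\|+\|y\|$. Gronwall's inequality and (7) yield

$$\sup_{[T_j,T]}\|\eta\|\lesssim s_j+\|f_j\|+r_j/\omega .$$

By (7), (17), and (18), the same bound holds for $e(T)$, then for $\dot\zeta(T)$, and then for $\dot e(T)$. By (7) and (14) it holds for $u(T)-u^d(T)$, and by (16) it holds for $|T-\tau|$. This proves (8). ∎

### A.3 Proof of Proposition 3

Let $(e^-,\dot e^-)=x_j(T)$ and $(e^+,\dot e^+)=x_{j+1}(T)$. Define $\Gamma$ as in Section 3.3 at every switch. By (6), changing a coefficient of $x_j(T)$ by $O(|T-\tau|+\gamma_j)$ costs only $O_\omega(\rho_j)$.

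**Any switch.** We have

$$\|R_j(X_j^d(T))-X_{j+1}^d(T)\|\le\gamma_j+C|T-\tau|.$$

Expanding $R_j$ about $X_j^d(T)$ therefore gives

$$\|e^+-e^-\|+\|\dot e^+-\Delta^+\dot e^--\Gamma e^-\|\lesssim|T-\tau|. \tag{19}$$

Together with (8) and $s_j+\|f_j\|\le Cr_j$, this proves (9). In particular, the preceding remark on coefficients also applies to $x_{j+1}(T)$.

**Contact errors.** Evaluate the Lipschitz relations of (A1) at the actual pre-switch point and at the desired pre-switch point at time $\tau$. The two guard values differ by at most $\delta_j$. The two post-switch configurations are within $\delta_j$ of the respective pre-switch ones. This proves (10). At a touchdown it gives

$$\|f_{j+1}\|\lesssim\|f_j^{\rm ld}\|+\|f_{j+1}^{\rm ld}\|. \tag{20}$$

**Touchdown.** Since $S_jS_j^\dagger=I$, definition (4) gives

$$V^-\Pi^{(0)}=I,\qquad V^-\Pi^{(1)}+\dot V^-\Pi^{(0)}=0, \tag{21}$$

$$J^{\rm ld}\Pi^{(0)}=0,\qquad W^+\Pi^{(0)}=0,\qquad W^+\Pi^{(1)}+(W^+\Gamma+Z^+)\Pi^{(0)}=0. \tag{22}$$

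Put $w=Ve$ and $\tilde e=e-\Pi w$. Then

$$[V;H^0]\,\tilde e=\big((I-V\Pi)w,\ He\big).$$

By (21), $I-V\Pi$ and its derivative vanish at $\tau$. Evaluate this identity and its derivative at $T$, and use (7) and (18). We find $\|\tilde e(T)\|+\|\dot{\tilde e}(T)\|\lesssim r_j/\omega$. With $w$ and $\dot w$ taken at $T$, this means

$$\|e^--\Pi^{(0)}w\|+\|\dot e^--\Pi^{(0)}\dot w-\Pi^{(1)}w\|\lesssim r_j/\omega. \tag{23}$$

By (22), $\|J^{\rm ld}e^-\|\lesssim r_j/\omega$. The guard is a Lipschitz function of $\chi_{j+1}^{\rm ld}$, so

$$\mu|T-\tau|\le|\bar g(T)|\lesssim\|J^{\rm ld}e^-\|\lesssim r_j/\omega .$$

Now apply (19), (22), and (23). Up to terms of size $O(r_j/\omega)+O_\omega(\rho_j)$,

$$\begin{aligned}
f_{j+1}^{\rm ld}&=J^{\rm ld}\Pi^{(0)}w=0,\\
\zeta^+&=W^+\Pi^{(0)}w=0,\\
\sigma^+&=W^+\Pi^{(0)}\dot w+\big(W^+\Pi^{(1)}+(W^+\Gamma+Z^+)\Pi^{(0)}\big)w=0 .
\end{aligned}$$

The last line uses $W^+\Delta^+=W^+$. With (20), this proves (11). ∎

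### A.4 Proof of Theorem 1

**Contraction over a block.** Put $L=2\bar m+1$. Fix $j$ with $|T_j-\tau_j|\le a$, and let $\bar\delta_j=\max_{j\le i<j+L}\delta_i$. If $r_j+\bar\delta_j$ is small enough, (9) allows Propositions 2 and 3 to be applied in all $L$ domains. Their remainders are at most $C_\omega(r_j^2+\bar\delta_j)$. In this proof, $\lesssim$ refers to that remainder.

By (9), $r_i\lesssim r_j$ throughout the block. Let $i_1<i_2$ be the first two domains from $j$ onward that end in touchdowns. By (A1), $i_2+2\le j+L$.

Equation (11) at $i_1$, followed by (10) at the intermediate switches, gives $\|f_{i_2}^{\rm ld}\|\lesssim r_j/\omega$. Equation (11) at $i_2$ then gives

$$s_{i_2+1}+\|f_{i_2+1}\|\lesssim r_j/\omega .$$

By (9), $r_{i_2+2}\lesssim r_j/\omega$, and this bound propagates to the end of the block:

$$r_{j+L}\le\frac{C}{\omega}\,r_j+C_\omega(r_j^2+\bar\delta_j). \tag{24}$$

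**Iteration.** Fix $\omega\ge\max(1,4C\lambda^{-L})$. Choose $\bar r$ so that (24) applies whenever $r_j,\bar\delta_j\le\bar r$, and so that $C_\omega\bar r\le\lambda^L/4$. In that range,

$$r_{j+L}\le\tfrac12\lambda^Lr_j+C_\omega\bar\delta_j .$$

Choose $r_*\le\bar r$ with $C_\omega r_*\le\bar r/2$. By induction, $r_{kL}\le\bar r$ for all $k$, so the solution continues through all domains. For $k\ge1$,

$$r_{kL}\le\lambda^{kL}r_0+C_\omega\sum_{i<k}\big(\tfrac12\lambda^L\big)^{k-1-i}\bar\delta_{iL}\le\lambda^{kL}r_0+2C_\omega\lambda^{-L}\max_{i<kL}\lambda^{kL-i}\delta_i .$$

Any other index is reached by fewer than $L$ applications of $r_{i+1}\le C_\omega(r_i+\delta_i)$, which follows from (9). Equation (6) now gives (12). ∎

### A.5 Proof of Theorem 2

**Internal coordinates.** Choose $Z$ in (2) so that $\sigma$ is the linearized error in angular momentum about $p_j$:

$$\zeta=\int(\xi-p_j)\times\xi'e\,dm,\qquad \sigma=\int\Big[\xi'e\times\dot\xi+(\xi-p_j)\times\tfrac d{dt}(\xi'e)\Big]dm .$$

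Let $A_{\rm lin}=\int\xi'\,dm$, and let $F^d$ be the desired contact force. Differentiating $\zeta$, and expanding the angular momentum balance with the help of (15), gives

$$\dot\zeta=\sigma+2\int\dot\xi\times\xi'e\,dm,\qquad \dot\sigma=(A_{\rm lin}e)\times\mathbf g+(Je)\times F^d+O_\omega(\rho_j).$$

These equations have the form (17). Apart from smoothness, that is the only property of $Z$ used above, so Proposition 2 and (9) remain valid.

Write $n=n_j$ and $\eta_n=(\zeta_n,\sigma_n)=(n^T\zeta,n^T\sigma)$. Then

$$\dot\zeta_n=\sigma_n+Pe,\qquad \dot\sigma_n=Qe+O_\omega(\rho_j),$$

where $Q$ equals $(\mathbf g\times n)^TA_{\rm lin}$ plus a combination of the rows of $J$.

We have $A=[A_{\rm lin};W]$, and $\|\mathbf g\times n\|$ is bounded below. By (B2), $[V;P;Q]$ has uniformly full row rank at $\tau$. The same therefore holds on $[\tau-a_1,\tau]$ for a uniform $a_1\in(0,a]$.

**Terminal values of $\Pi$.** Let the columns of $U$ be an orthonormal basis of $n^\perp$. Shifting the reference point of angular momentum gives

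$$W^+v=W^-v+(p_j-p_{j+1})\times A_{\rm lin}v+O(\gamma_j)\|v\|. \tag{25}$$

By (B2), $[V^-;J^{\rm ld};U^TW^+]$ has uniformly full row rank when the offsets are small. Define $\Pi^{(0)}$ and $\Pi^{(1)}$ by (4), with $W^+,Z^+$ replaced by $U^TW^+,U^TZ^+$. Set

$$\hat\Pi=\Pi^{(0)}+(t-\tau)\Pi^{(1)},\qquad \Pi_{\rm end}=\hat\Pi+V^\dagger(I-V\hat\Pi).$$

Then $V\Pi_{\rm end}=I$. By (21), $\Pi_{\rm end}$ has value $\Pi^{(0)}$ and derivative $\Pi^{(1)}$ at $\tau$.

**Damping the shared coordinates.** For any uniformly smooth $\Pi$ with $V\Pi=I$, we have $e=\Pi\,[Je;\zeta]+O(\|He\|)$. By (17) and (18),

$$\dot\eta=\mathcal A_\Pi(t)\eta+O(\|f_j\|+\|y\|)+O_\omega(\rho_j). \tag{26}$$

The matrix $\mathcal A_\Pi(t)$ is affine in $\Pi(t)$ and does not involve $\dot\Pi$. Let $\Phi_\Pi$ be its transition matrix.

First consider a piecewise smooth choice. Take $\Pi=V^\dagger$ before $\tau-a_1$. On $[\tau-a_1,\tau]$, take the minimum-norm solution of

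$$V\Pi=I,\qquad P\Pi=[0\ \ {-2\kappa n^T}],\qquad Q\Pi=[0\ \ {-\kappa^2n^T}],$$

where $\kappa\ge1$. On this interval the homogeneous equation gives

$$\dot\zeta_n=\sigma_n-2\kappa\zeta_n,\qquad \dot\sigma_n=-\kappa^2\zeta_n .$$

This system has the double eigenvalue $-\kappa$, and the earlier dynamics do not depend on $\kappa$. For all $|t_0-\tau_j|\le a$, the $\eta_n$ part of $\Phi_\Pi(\tau,t_0)$ thus has norm at most $C\kappa^2e^{-\kappa a_1}$, with $C$ independent of $\kappa$. Fix $\kappa$ so that this is at most $\lambda/4$.

Next smooth the choice. Join the first two pieces by a smooth convex combination on $[\tau-a_1,\tau-a_1+\epsilon]$. Pass in the same way to $\Pi_{\rm end}$ on $[\tau-2\epsilon,\tau-\epsilon]$, and use $\Pi_{\rm end}$ afterward. Convex combinations preserve $V\Pi=I$.

Before $\tau$, the change in $\Pi$ is bounded independently of $\epsilon$ and is supported on a set of length at most $3\epsilon$. By Gronwall's inequality, $\Phi_\Pi(\tau,t_0)$ changes by $O(\epsilon)$. Fix $\epsilon$, uniformly in $j$, so that its $\eta_n$ part has norm at most $\lambda/2$. This fixes the outputs, and the constants below may depend on them.

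Variation of constants in (26), with (6) and (7), gives

$$\|\eta_n(T)\|\le\tfrac\lambda2s_j+C\big(\|f_j\|+r_j/\omega\big)+C_\omega\rho_j. \tag{27}$$

**The impact.** The touchdown argument of Appendix A.3 uses only the smoothness of $\Pi$ and its value and derivative at $\tau$. It now gives

$$\|U^T\zeta^+\|+\|U^T\sigma^+\|+\|f_{j+1}\|+|T-\tau|\lesssim r_j/\omega. \tag{28}$$

By (19), (25), and (28), $|\zeta_n^+-\zeta_n^-|\lesssim r_j/\omega$.

Both $\sigma_n^-$ and $\sigma_n^+$ are linearized errors in the angular momentum about the line through $p_j$ and $p_{j+1}$. The contact impulse is bounded and acts within $\|f_{j+1}\|+C\delta_j$ of this line. The actual momentum therefore jumps by $O(\|f_{j+1}\|+\delta_j)$. For the same reason, the two desired momenta at time $T$ differ by $O(\gamma_j+|T-\tau|)$. Hence $|\sigma_n^+-\sigma_n^-|\lesssim r_j/\omega$.

Combining these bounds with (27) and (28),

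$$s_{j+1}\le\tfrac\lambda2s_j+C\big(\|f_j\|+r_j/\omega\big)+C_\omega\rho_j. \tag{29}$$

**Iteration.** Consider a block of $L\ge2$ domains starting at $j$, and omit the remainders for the moment. By (9) and (28), $r_i\le C_Lr_j$ and $\|f_i\|\le C_Lr_j/\omega$ for $j<i\le j+L$. Also $s_{j+1}\le Cr_j$. Apply (29) $L-2$ times and then (9). With the remainders restored,

$$r_{j+L}\le\Big(C(\lambda/2)^{L-2}+\frac{C_L}{\omega}\Big)r_j+C_{L,\omega}(r_j^2+\bar\delta_j),$$

where $C$ is independent of $L$. Choose $L$, and then $\omega_*$, so that the coefficient of $r_j$ is at most $\lambda^L/4$. The iteration in Appendix A.4 now gives (12). ∎

### A.6 Proof of Theorem 3

Let $o_j$ be the desired horizontal base position at $\tau_j$. By (A2) and (A3), $\|o_{j+1}-o_j\|\le C_0$ for some $C_0$. Let $\psi_0\in[-\pi,\pi]$ be the rotation angle of $G_0$. Fix a small $\epsilon>0$ and put $k_1=\lceil\pi/\epsilon\rceil$. We set $G_{j+1}=G_j\Sigma_j$, with increments chosen in two stages.

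For $j<k_1$, let $\Sigma_j$ be the rotation by $-\psi_0/k_1$ about $o_{j+1}$. Since $G_{j+1}o_{j+1}=G_jo_{j+1}$,

$$\|G_{j+1}o_{j+1}-o_{j+1}\|\le\|G_jo_j-o_j\|+2C_0 .$$

Thus $G_{k_1}$ is a translation of length at most $D_0+2C_0k_1$. Cancel it by equal translations $\Sigma_j$ of length at most $\epsilon$. The identity is reached at an index

$$j_*\le k_1+\lceil(D_0+2C_0k_1)/\epsilon\rceil .$$

By invariance, $G_j^{-1}X$ obeys the original closed-loop equations, except that each reset is followed by $\Sigma_j^{-1}$. This map preserves $J_{j+1}\dot q=0$. Near the desired post-switch state it moves the state by at most $C\epsilon$, because the base is near $o_{j+1}$ and the velocity is bounded.

Choose $\epsilon$ and $r_\varepsilon$ so that

$$r_\varepsilon+C\epsilon\le\min(r_*,\ \varepsilon/C_*).$$

By induction over the switches, $G_j^{-1}X$ is then a solution in the sense of Section 2.3, with $\delta_j=C\epsilon$ for $j<j_*$ and $\delta_j=0$ afterward. Both estimates follow from (12). The choice of $\epsilon$ does not depend on $G_0$, so $j_*\le C_\varepsilon(1+D_0)$. ∎
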